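\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\x}{\bar{x}}
\newcommand{\y}{\bar{y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\XLP}{X_{\mathrm{LP}}}
\DeclareMathOperator{\conv}{conv}

\title{Exact separation for the unsplittable flow arc-set polyhedron:\\ universality and an exponential lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact separation for the unsplittable flow arc-set polyhedron and the 0-1 knapsack polytope when all demands and capacities are polynomially bounded integers. In this regime every knapsack subproblem is easy. We prove that the row generation algorithm for exact separation can nevertheless need $2^{\Omega(\sqrt n)}$ iterations for $n$ commodities. The bound holds for a single facility, from the empty start, with all rows kept, and for every way of choosing among the optimal solutions of the linear programs and of the knapsack problems. The proof rests on a universality theorem: the convex hull of any list of rational points is a section of an arc-set polyhedron whose dimension, demands and capacities are polynomial in the encoding length of the list. It also follows that separation with unary data is P-complete, that it has no closed form of polynomial size and polylogarithmic depth, and that all cuts violated by a given point may require integer coefficients of magnitude $2^{\Omega(n)}$.
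\end{abstract}

\section{Introduction}

In unsplittable capacitated network design, one buys capacity modules for the arcs of a network and sends each commodity along one path. The model is used in telecommunications and in freight transportation \cite{BGW,GDE}. Its linear relaxation is weak, and a common remedy is to derive cutting planes from the capacity constraint of a single arc.

Let $Q$ be a set of $n$ commodities with demands $a_q$, let $T$ be a set of facilities with module capacities $b_t$, and let $c$ be the capacity already present on the arc. The \emph{unsplittable flow arc-set polyhedron} is $P=\conv(X)$, where
\[
X=\Big\{(x,y)\in\{0,1\}^{Q}\times\Z_+^{T}:\ \sum_{q\in Q}a_qx_q\le \sum_{t\in T}b_ty_t+c\Big\}.
\]
The \emph{separation problem} asks for a valid inequality that cuts off a given point $(\x,\y)$, or for the conclusion that $(\x,\y)\in P$.

Several families of valid inequalities are known. Brockm\"uller et al.\ \cite{BGW} introduced the c-strong inequalities, Atamt\"urk and Rajan \cite{AR} and van Hoesel et al.\ \cite{HKLS} gave larger families, and Greening et al.\ \cite{GDE} recently added inequalities for a binary reformulation. Chen, Chen, Yang and Dai \cite{CCYD} proposed to separate over $P$ itself. They solved the separation problem in closed form in four special cases. In general they use \emph{row generation}, which alternates between a linear program that proposes an inequality and a knapsack problem that finds a point of $X$ violating it most. They observed that a good choice among the optimal knapsack solutions saves many iterations. For numerical safety, they discard cuts that cannot be scaled to small integers. Their algorithm extends exact separation for the 0-1 knapsack polytope \cite{ABV,Boyd,KL,VBH}.

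The theory behind this approach is incomplete. Separation is hard for data written in binary, because the knapsack problem is; see also \cite{AR,DLZ} for particular families of cuts. But exact separation is meant for data that are small enough for dynamic programming. For such data the ellipsoid method separates in polynomial time \cite{GLS}, and it is natural to expect more. Do the closed forms extend to the general case? Do small data give facets with small coefficients? Above all, does row generation stop after polynomially many iterations, at least if ties are broken well?

We answer all three questions in the negative, already for one facility. We first show that arc sets with polynomially bounded data contain arbitrary rational polytopes as sections (Theorem~\ref{thm:universal}). This settles the first two questions (Propositions~\ref{prop:P}--\ref{prop:coef}). Our main result, Theorem~\ref{thm:main}, gives instances with polynomially bounded data on which \emph{every} run of row generation takes $2^{\Omega(\sqrt n)}$ iterations. It holds both for the algorithm of \cite{CCYD} and for its counterpart for the 0-1 knapsack polytope. To our knowledge, no superpolynomial lower bound on the number of iterations was known for either, even with large data.

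Row generation is a case of Kelley's cutting plane method \cite{Kelley}; see \cite{DHHW} for a recent discussion of its convergence. An example of Nemirovski \cite[Sect.~3.3.2]{Nesterov} shows that this method can be exponentially slow on a nonpolyhedral convex problem when unfavorable optimal solutions are chosen. Exponential lower bounds are also known for the double oracle algorithm \cite{ZS} and for Wolfe's method \cite{DHR,DM}. Like many constructions since that of Klee and Minty \cite{KM}, ours makes the algorithm enumerate the vertices of a cube. The difficulty here is that we may choose only one inequality with small coefficients and one point. We control neither the early iterations nor the ties.

Our universality theorem is in the spirit of those of De Loera and Onn \cite{DO} for transportation polytopes and of Pr\r{u}\v{s}a and Werner \cite{PW} for linear relaxations. Like them, we build large coefficients by repeated doubling. The known embeddings of hard polytopes into knapsack polytopes \cite{AT,PV} use exponentially large weights. We keep the weights small with pairs of commodities, modeled on the actual and dummy elements in the reduction of Garey and Johnson \cite{GJ} to 4-partition.

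Section~\ref{sec:universal} proves the universality theorem, and Sect.~\ref{sec:closed} draws its consequences for closed forms and coefficients. Section~\ref{sec:lower} proves the lower bound for row generation. Section~\ref{sec:conclusion} discusses its limits and some open questions.

Since all our results are lower bounds, we take $|T|=1$ from now on and write $b$ and $y$ for $b_1$ and $y_1$. The linear relaxation of $X$ is $\XLP$. We write $\e$ for the all-ones vector, $\e^q$ for a unit vector, $\e^S$ for the incidence vector of a set $S$, and $\alpha(S)=\sum_{q\in S}\alpha_q$. For an integer $z$, let $\langle z\rangle=\lceil\log_2(|z|+1)\rceil$. A set $S\subseteq Q$ \emph{fits} if $a(S)\le c$, and it is \emph{exact} if $a(S)=c$.

\section{Universality of the unsplittable flow arc-set polyhedron}\label{sec:universal}

In this section, we first construct an arc set whose exact sets can be listed completely. We then show that it has a prescribed polytope as a section.

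\subsection{Construction of the arc set}\label{sec:construction}

A \emph{template} consists of a nonempty finite set $D$ of \emph{terminals}, pairwise distinct positive integers $w_q$ and vectors $g_q\in\Z^m$ for $q\in D$, and an integer $R$. We require that the family
\[
\F=\{F\subseteq D: w(F)=R\}
\]
is nonempty and that all its members have the same cardinality $h$. The template describes the polytope $G=\conv\{g(F):F\in\F\}$, which may have exponentially many vertices. Put
\[
W=\max_{q\in D}w_q,\qquad G_l=\max\Big\{1,\max_{q\in D}|g_{ql}|\Big\},\qquad
\ell=m+\sum_{q\in D}\Big(\langle w_q\rangle+\sum_{l=1}^m\langle g_{ql}\rangle\Big).
\]
We call $\ell$ the \emph{size} of the template. The arc set is built in two steps.

\paragraph{Step 1: a program of additions and subtractions.}
We define nodes $1,\dots,N$ with labels $(s_i,\hat g_i)\in\Z\times\Z^m$. Node $l\le m$ has label $(1,\e^l)$, and node $o=m+1$ has label $(1,0)$. The label of each later node is the sum or the difference of the labels of two \emph{distinct} earlier nodes. We begin by forming the sum of nodes $l$ and $o$ for each $l\le m$.

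Let $A$ and $A'$ be nodes other than $o$, possibly equal, with labels $(1,g)$ and $(1,g')$. Evaluated from left to right, the expressions
\[
A+o+A'-o-o\qquad\text{and}\qquad A+o-A'
\]
create nodes with labels $(1,g+g')$ and $(1,g-g')$. In particular, we can create new nodes with label $(1,0)$. If $A\ne o$ has label $(s,0)$, then $A+o+A$ and $A+o+A-o$ create the labels $(2s+1,0)$ and $(2s,0)$.

For each terminal $q$ and each nonzero entry $g_{ql}$, we compute $(1,|g_{ql}|\e^l)$ by doubling and adding along the binary digits of $|g_{ql}|$. Starting from a new node $(1,0)$, we combine these with the proper signs to get $(1,g_q)$. From another new node $(1,0)$ we compute $(w_q,0)$ along the binary digits of $w_q$. Adding the two results and subtracting $o$ gives a node $i(q)$ with label $(w_q,g_q)$. Altogether,
\begin{equation}\label{eq:labels}
N=O(\ell),\qquad 1\le s_i\le W+2,\qquad |\hat g_{il}|\le G_l\le 2^N .
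\end{equation}
Each addition or subtraction gives a \emph{relation}: a triple $(i_1,i_2,i_3)$ of distinct nodes such that the labels of $i_1$ and $i_2$ add up to the label of $i_3$.

\paragraph{Step 2: the commodities.}
Let $M=(2N+|D|+1)(N^3+W+2)$ and $\phi(i)=M+iM^2+i^2M^3+i^3M^4$. The \emph{light} commodities are two commodities $i^-,i^+$ for each node $i$, the terminals, and one more commodity $q_0$. Their demands are
\[
a_{i^-}=\phi(i),\qquad a_{i^+}=\phi(i)+s_i,\qquad a_q=\phi(0)+w_q\quad(q\in D),\qquad a_{q_0}=\phi(0).
\]
We say that $i^\pm$ have \emph{index} $i$, and that $q_0$ and the terminals have index $0$. Let $B$ be the total demand of the light commodities. We add a commodity $\pi$ with $a_\pi=B+1$ and set $c=4B+3$. The remaining commodities are called \emph{lids}:
\begin{itemize}
\item for each relation $(i_1,i_2,i_3)$, a lid of demand $c-a(\{\pi,i_1^-,i_2^-,i_3^+\})$;
\item for each terminal $q$, a lid of demand $c-a(\{\pi,i(q)^-,q\})$;
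\item one lid $\kappa$, the \emph{key}, of demand $c-(|D|-h)M-w(D)+R$.
\end{itemize}
Note that $a_\kappa=c-a(D\setminus F)$ for every $F\in\F$. Finally, we set $b=2a(Q)$.

\begin{proposition}\label{prop:exact}
The arc set has $n=O(\ell)$ commodities, and its data are positive integers bounded by a polynomial in $n+W$. There are at least three lids, no two lids fit together, and $a_q\le a_\kappa\le c$ for all $q\in Q$. The exact sets are precisely the following:
\begin{enumerate}
\item[\rm(i)] $\{L,\pi,i_1^+,i_2^+,i_3^-\}$ and $\{L,\pi,i_1^-,i_2^-,i_3^+\}$, for each relation $(i_1,i_2,i_3)$ with lid $L$;
\item[\rm(ii)] $\{L,\pi,i(q)^+,q_0\}$ and $\{L,\pi,i(q)^-,q\}$, for each terminal $q$ with lid $L$;
\item[\rm(iii)] $S_F=\{\kappa\}\cup(D\setminus F)$, for each $F\in\F$.
\end{enumerate}
\end{proposition}

\begin{proof}
The bounds on $n$, on the data and on the number of lids are immediate. Each lid has demand at least $c-(2B+1)>c/2$, and the other commodities have total demand $2B+1<c$. Hence an exact set contains exactly one lid. The key leaves a residual capacity of at most $B$, and every other lid leaves more than $B$. Thus $\kappa$ has the largest demand, and an exact set contains $\pi$ if and only if its lid is not $\kappa$.

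By the choice of $M$, no carries occur when demands of light commodities are added in base $M$. The lid therefore determines the number of light commodities in the set, the sums of the first three powers of their indices, and the sum of their last digits. These power sums determine a multiset of at most three indices.

For the lid of a relation, the indices are thus $i_1,i_2,i_3$, and the last digits add up to $s_{i_3}=s_{i_1}+s_{i_2}$. As all three numbers are positive, only the sets in (i) qualify. For the lid of a terminal $q$, the indices are $0$ and $i(q)$, and the last digits add up to $w_q=s_{i(q)}$. As the weights are positive and distinct, only the sets in (ii) qualify. For the key, the light commodities form a set $H\subseteq D\cup\{q_0\}$ with $|H|=|D|-h$ and $w(D\setminus H)=R$. Then $D\setminus H\in\F$ has $h$ elements, so $q_0\notin H$. This gives (iii). All listed sets are clearly exact.
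\end{proof}

We call the sets in (i) and (ii) \emph{static} and denote them by $S_1,\dots,S_r$, where $r\le 2n$. The sets $S_F$ are the \emph{key sets}. For $l=1,\dots,m$, let
\[
\Delta^l=\e^{o^+}-\e^{o^-}-\e^{l^+}+\e^{l^-}.
\]
These vectors are linearly independent and satisfy $a^\top\Delta^l=0$. The next proposition says that inequalities that are tight at all static sets act on the key sets as arbitrary affine functions of $g(F)$.

\begin{proposition}\label{prop:dual}
\begin{enumerate}
\item[\rm(i)] Let $(\alpha,\gamma)\in\R^Q\times\R$ satisfy $\alpha(S)=\gamma$ for all static sets $S$, and put $\zeta_l=\alpha^\top\Delta^l$. Then there is a number $t$ such that
\begin{equation}\label{eq:param}
\alpha(S_F)-\gamma=t+\zeta^\top g(F),\qquad\forall\,F\in\F .
\end{equation}
Moreover, $|\zeta^\top g_q|\le 2(W+1)\lVert\alpha\rVert_\infty$ for all $q\in D$.
\item[\rm(ii)] For every $(\zeta,t)\in\R^m\times\R$ there is a vector $p=p(\zeta,t)\in\R^Q$ such that $p(S)=0$ for all static sets, $p(S_F)=t+\zeta^\top g(F)$ for all $F\in\F$, $p^\top\Delta^l=\zeta_l$ for all $l$, and
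\[
\lVert p\rVert_1\le |t|+2n\sum_{l=1}^mG_l|\zeta_l| .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\xi_i=\alpha_{i^+}-\alpha_{i^-}$. Comparing the two static sets of each lid gives $\xi_{i_1}+\xi_{i_2}=\xi_{i_3}$ for each relation and $\xi_{i(q)}=\alpha_q-\alpha_{q_0}$ for each terminal. The identity $\xi_i=\xi_os_i-\zeta^\top\hat g_i$ holds for $i\le o$ by the definition of $\zeta$, and hence for all nodes by induction. For $i=i(q)$ it gives the bound on $|\zeta^\top g_q|$, as well as
\[
\alpha_q=\alpha_{q_0}+\xi_ow_q-\zeta^\top g_q .
\]
Thus \eqref{eq:param} holds with $t=\alpha_\kappa+\alpha(D)-\gamma-h\alpha_{q_0}-\xi_oR$.

(ii) Set $p_{i^+}=-\zeta^\top\hat g_i$ and $p_{i^-}=0$ for each node, $p_q=-\zeta^\top g_q$ for each terminal, and $p_{q_0}=p_\pi=0$. Give the value $\zeta^\top\hat g_{i_3}$ to the lid of a relation $(i_1,i_2,i_3)$, the value $\zeta^\top g_q$ to the lid of a terminal $q$, and the value $t+\zeta^\top g(D)$ to $\kappa$. The equations follow by substitution, and the norm bound follows from \eqref{eq:labels}.
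\end{proof}

In case (i), we call $(\zeta,t)$ the \emph{parameters} of $(\alpha,\gamma)$.

\subsection{Sections of the polyhedron}

Fix $F_0\in\F$ and let $\eta_0=2^{-n^2}$. Consider the injective affine map
\[
x(g)=\frac{1-\eta_0}{r}\sum_{i=1}^r\e^{S_i}+\eta_0\Big(\e^{S_{F_0}}+\sum_{l=1}^m\big(g-g(F_0)\big)_l\,\Delta^l\Big),\qquad g\in\R^m .
\]

\begin{theorem}\label{thm:universal}
For every template, $(x(g),0)\in P$ if and only if $g\in G$. Furthermore, $(x(g),0)\in\XLP$ for all $g$ in a neighborhood of $G$.

In particular, for any $g^1,\dots,g^k\in\Z^m$, the polytope $\conv\{g^1,\dots,g^k\}$ is affinely isomorphic to a section of the face $y=0$ of an arc-set polyhedron with $n=O(m+k\langle k\rangle+\sum_{i,l}\langle g^i_l\rangle)$ commodities and integer data bounded by $n^{O(1)}$. This face is a 0-1 knapsack polytope.
\end{theorem}

\begin{proof}
Suppose that $(x(g),0)\in P$. Since $a^\top x(g)=c$, the vector $x(g)$ is a convex combination of incidence vectors of exact sets. Let $\mu_F$ be the weight of $S_F$. Multiplying by $p(\zeta,t)$ gives
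\[
\eta_0(t+\zeta^\top g)=\sum_{F\in\F}\mu_F\big(t+\zeta^\top g(F)\big),\qquad\forall\,(\zeta,t).
\]
Hence $\sum_F\mu_F=\eta_0$ and $g=\sum_F(\mu_F/\eta_0)g(F)\in G$.

Conversely, let $g=\sum_F\lambda_Fg(F)$ be a convex combination, and put
\[
\psi=\e^{S_{F_0}}+\sum_l\big(g-g(F_0)\big)_l\,\Delta^l-\sum_F\lambda_F\e^{S_F}.
\]
By Proposition~\ref{prop:dual}(i) with $\gamma=0$, every vector orthogonal to $\e^{S_1},\dots,\e^{S_r}$ is orthogonal to $\psi$. So $\psi=\sum_i\mu_i\e^{S_i}$, and by Cramer's rule we may take
\[
|\mu_i|\le n!\,\lVert\psi\rVert_\infty\le n!\,(1+2n^22^n).
\]
From $a^\top\psi=0$ we get $\sum_i\mu_i=0$. Therefore the coefficients in
\[
x(g)=\sum_{i=1}^r\Big(\frac{1-\eta_0}{r}+\eta_0\mu_i\Big)\e^{S_i}+\eta_0\sum_F\lambda_F\e^{S_F}
\]
add up to one. As $n\ge8$, we have $\eta_0|\mu_i|<1/(4n)\le(1-\eta_0)/r$. Thus every static set has a positive coefficient, and $(x(g),0)\in P$. Each commodity in the support of a vector $\Delta^l$ belongs to one static set and is missing from another, so its coordinate in $x(g)$ lies strictly between $0$ and $1$. This proves the claim about $\XLP$.

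For the last statement, take $D=\{1,\dots,2k\}$, $w_i=2k+i$ and $R=6k+1$. Then $\F$ consists of the pairs $\{i,2k+1-i\}$. Attach $g^i$ to terminal $i\le k$ and the zero vector to the others.
\end{proof}

\section{A closed form of the separation problem: obstructions}\label{sec:closed}

We now apply Theorem~\ref{thm:universal} to three choices of $G$. The proofs for this section are deferred to the appendix, and Sect.~\ref{sec:lower} does not depend on them.

\subsection{Closed forms}

With unary weights, optimizing over a knapsack polytope is a longest path problem in an acyclic graph of polynomial size, and it can be done in polylogarithmic parallel time. Separation, in contrast, is as hard as linear programming.

\begin{proposition}\label{prop:P}
Given $a$, $b$ and $c$ in unary and a rational point $(\x,\y)$ in binary, it is {\rm P}-complete under logarithmic space reductions to decide whether $(\x,\y)\in P$.
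\end{proposition}

There is also an obstruction that needs no complexity assumption. A \emph{piecewise linear circuit} takes the coordinates of $(\x,\y)$ as inputs. Each of its gates computes
\[
\text{``if $A_1\ge0$ then $A_2$ else $A_3$'',}
\]
where $A_1,A_2,A_3$ are arbitrary real affine functions of the inputs and of earlier gates. The circuit \emph{decides} $P$ if, on $\XLP$, its output is positive exactly at the points outside $P$. It may depend on $a,b,c$ in any way. Sums, maxima, sorting and case distinctions can all be done with polynomial size and constant depth. In particular, the closed forms in \cite[Propositions 5--8]{CCYD} give such circuits.

\begin{proposition}\label{prop:circuit}
For infinitely many $n$, there is an arc set with $n$ commodities and integer data bounded by $n^{O(1)}$ such that every piecewise linear circuit with $s$ gates and depth $H$ that decides $P$ satisfies $H\log(s+1)=\Omega(n/\log n)$.
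\end{proposition}

\subsection{Coefficients of violated inequalities}

Hojny \cite{Hojny} showed that strong formulations of certain binary sets need exponentially large coefficients. For $P$, such coefficients are needed even when the defining inequality has small ones.

\begin{proposition}\label{prop:coef}
For infinitely many $n$, there are an arc set with $n$ commodities and integer data bounded by $n^{O(1)}$, and a point of $\XLP\setminus P$, such that every valid inequality $\alpha^\top x\le\beta y+\gamma$ with $\alpha\in\Z^Q$ that cuts off this point has $\lVert\alpha\rVert_\infty\ge2^{\Omega(n)}$.
\end{proposition}

Thus a separation routine that discards cuts with large integer coefficients, as in \cite[Sect.~4.3]{CCYD}, can lose all violated inequalities, even if its threshold grows polynomially with $n$ and the data.

\section{An exponential lower bound for the exact separation algorithm}\label{sec:lower}

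We first recall the algorithm and state the result. The proof then has three steps.
\begin{enumerate}
\item \textbf{A binary counter.} We choose a template whose key sets cut off the vertices of a cube.
\item \textbf{The point to be separated.} We choose $(\x,\y)$ so that all static sets are tight whenever the proposed inequality has $\alpha_\kappa>0$. This holds whichever rows have been generated, so the early iterations need not be traced.
\item \textbf{Counting the rows.} Ties can produce only a few key sets of the algorithm's own choosing. Every other key set advances the counter by at most one.
\end{enumerate}

\subsection{Row generation}

Let $0<c<b$ and $a_q\le b$ for all $q$. For a set $U\subseteq X$, the partial separation problem of \cite[Sect.~4.2]{CCYD}, including the variable bounds used there, is
\begin{equation}\label{eq:master}
\max_{\alpha,\gamma}\big\{\x^\top\alpha-\y-\gamma:\ x^\top\alpha-y-\gamma\le0\ \ \forall\,(x,y)\in U,\ \ 0\le\alpha\le\e,\ \ \gamma\ge0\big\}.
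\end{equation}
Row generation starts from $U=\varnothing$ and repeats two steps.
\begin{enumerate}
\item[(R1)] Find an optimal solution $(\alpha,\gamma)$ of \eqref{eq:master}. Stop if the optimal value is at most $0$.
\item[(R2)] Find $(x,y)\in X$ that maximizes $x^\top\alpha-y-\gamma$. Stop if the maximum is at most $0$. Otherwise add $(x,y)$ to $U$.
\end{enumerate}
A \emph{run} is an execution in exact arithmetic with arbitrary choices of optimal solutions in both steps. The acceleration in \cite[Algorithm 1]{CCYD} replaces one maximizer in (R2) by another, so it is included. For a 0-1 knapsack set $X'$ and a point $\x'$, row generation is the same procedure applied to
\begin{equation}\label{eq:masterK}
\max_{\alpha}\big\{(\x')^\top\alpha-1:\ x^\top\alpha-1\le0\ \ \forall\,x\in U,\ \ 0\le\alpha\le\e\big\},
\end{equation}
with $x^\top\alpha-1$ maximized over $X'$ in (R2).

\begin{theorem}\label{thm:main}
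For every sufficiently large $k$, one can construct in time polynomial in $k$ a single-facility arc set with $n=O(k^2)$ commodities and integer data bounded by $n^{O(1)}$, together with a rational point of $\XLP$, such that every run of row generation adds at least $2^{k-3}$ rows. The point can be chosen inside or outside $P$. The same holds for row generation on a 0-1 knapsack set with $n+1$ items.
\end{theorem}

\subsection{A binary counter}

Let $d=2k$, $K=256^d$, and $\eps_j=8^j/16^d$ for $j=0,\dots,d$. Thus $K=\eps_0^{-2}$. We take $m=d+2$, write $\zeta=(u,v,z_1,\dots,z_d)$, and identify vectors in $\Z^m$ with linear forms in $\zeta$. Let $z_j^{(0)}=z_j$ and $z_j^{(1)}=u-z_j$. The \emph{guards} are the $2d+3$ forms
\[
0,\qquad v,\qquad -Kv,\qquad -Kz_j,\qquad K(z_j-u)\qquad(j=1,\dots,d).
\]
The \emph{counter forms} are
\[
f_{i,\sigma}(\zeta)=(2d-i)(u-z_i)-2d\sum_{j>i}z_j^{(\sigma_j)},\qquad i=1,\dots,d,\quad \sigma\in\{0,1\}^d .
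\]
For $\rho\in\{0,1\}^d$, let $\zeta^\rho=(1,0,\rho)$. A form \emph{kills} $\rho$ if it is positive at $\zeta^\rho$. Guards kill nothing. Since $z_j^{(\sigma_j)}$ equals $|\rho_j-\sigma_j|$ at $\zeta^\rho$, we have
\begin{equation}\label{eq:kill}
f_{i,\sigma}\text{ kills }\rho\iff \rho_i=0\text{ and }\rho_j=\sigma_j\text{ for all }j>i,
\end{equation}
and in this case $f_{i,\sigma}(\zeta^\rho)=2d-i$. The objective of the counter is
\[
f^*(\zeta)=\eps_0v+\sum_{j=1}^d\eps_j(u-z_j).
\]

\begin{example}
Let $d=2$, fix $u=1$ and $v=0$, and maximize $f^*$ over $z\in[0,1]^2$. The optimum is $z=(0,0)$, where the largest counter form is $3(1-z_1)-4z_2$. Requiring it to be nonpositive moves the optimum to $(1,0)$. The largest form is then $2(1-z_2)$, which moves the optimum to $(0,1)$ and makes the first constraint slack. A third constraint, $3(1-z_1)-4(1-z_2)\le0$, is needed to reach $(1,1)$.
\end{example}

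We now realize these forms by a template, writing $f_F(\zeta)=\zeta^\top g(F)$. It will be essential that $h$ is only about $d/2$.

\begin{lemma}\label{lem:template}
There is a template of size $O(d^2)$, with $W=d^{O(1)}$ and $h=k+2<|D|$, such that the following hold.
\begin{enumerate}
\item[\rm(i)] Every guard and every counter form equals $f_F$ for some $F\in\F$. All other forms $f_F$ are independent of $v$ and kill nothing.
\item[\rm(ii)] If $u=1$, $|v|\le4d$ and $z\in[-1,2]^d$, then $|f_F(\zeta)|\le4dK$ for all $F\in\F$.
\item[\rm(iii)] One terminal has the form $K^4u$. In the form of every terminal, the coefficients of $v,z_1,\dots,z_d$ have absolute value at most $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use terminals of three types: heads, blocks and fillers. Each head has a \emph{start} $J\in\{1,\dots,k\}$. For each $J$ there are three heads with start $J$, with the forms
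\[
(2d-2J)(u-z_{2J}),\qquad (2d-2J+1)(u-z_{2J-1})-2d\,z_{2J}^{(s)}\quad(s=0,1).
\]
Each guard is the form of one further head, with start $k$. Number the heads $1,\dots,7k+3$, and let $I_J=\{J+1,\dots,J+k\}$. Every terminal receives six digits as follows.
\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Terminal & Digits & Form\\ \hline
head $i$ with start $J$ & $(1,0,0,\,2k^2-\sum_{j\in I_J}j,\,4k^3-\sum_{j\in I_J}j^2,\,i)$ & as above\\
block, $1\le j\le k$, $s,s'\in\{0,1\}$ & $(0,0,1,\,j,\,j^2,\,s+2s')$ & $-2d\big(z_{2j-1}^{(s)}+z_{2j}^{(s')}\big)$\\
block, $k<j\le2k$ & $(0,0,1,\,j,\,j^2,\,0)$ & $0$\\
filler, $0\le i\le10k+3$ & $(0,1,0,0,0,\,i)$ & $0$\\ \hline
\end{tabular}
\end{center}
We call $j$ the \emph{position} of a block. The digits of $R$ are $(1,1,k,2k^2,4k^3,10k+3)$. We obtain $w_q$ and $R$ by reading the digits in a base of order $k^{O(1)}$ that exceeds the digits of $R$ and the six digit totals over all terminals. Finally, we add a terminal with weight $R+1$ and form $K^4u$, which lies in no member of $\F$. The weights are distinct. There are $O(d)$ terminals, each with at most three nonzero coefficients of $O(d)$ bits. This gives the size bound and (iii).

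A set $F\in\F$ consists of one head, one filler and $k$ blocks, so $h=k+2$. If the head has start $J$, the positions of the blocks have the same sum and the same sum of squares as $I_J$. Hence they also have the same sum of squared pairwise differences. Among sets of $k$ distinct integers, this quantity is minimized only by consecutive integers. So if the positions are distinct, they form the set $I_J$, and $f_F$ is a guard or a counter form. Conversely, any head with start $J$, together with any one block for each position in $I_J$, is completed to a member of $\F$ by a filler. Thus all guards and counter forms occur.

Suppose that a position is repeated in $F$. Then $J<k$, because only the $k$ blocks with positions above $k$ reach the sum of $I_k$. So the head is not a guard, and $f_F$ is independent of $v$. At any point $\zeta^\rho$, the head contributes at most $2d-1$ and every block at most $0$. Of two blocks with the same position, at least one contributes at most $-2d$. Hence $f_F$ kills nothing, which proves (i).

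Statement (ii) is clear for guards. Every other $f_F$ is a sum of at most $d+2$ terms of absolute value at most $4d$.
\end{proof}

\begin{lemma}\label{lem:target}
One can compute in polynomial time a convex combination $f^*=\sum_F\lambda_Ff_F$ with $d+2$ terms.
\end{lemma}

\begin{proof}
Let $\Lambda_0=0$, $\lambda_j=(\eps_j+2d\Lambda_{j-1})/(2d-j)$ and $\Lambda_j=\Lambda_{j-1}+\lambda_j$ for $j=1,\dots,d$. Comparing the coefficients of $u-z_j$ shows that $f^*=\eps_0v+\sum_j\lambda_jf_{j,\e}$. From $\Lambda_j\le3\Lambda_{j-1}+\eps_j$ we get $\Lambda_j\le2\eps_j$ by induction. So $\eps_0+\Lambda_d<1$, and the remaining weight goes to the guard $0$.
\end{proof}

\subsection{The point to be separated}

Let $X$ be the arc set built in Sect.~\ref{sec:construction} from the template of Lemma~\ref{lem:template}. Then $k\le n=O(k^2)$, and $a(Q)$ is polynomial in $k$. Let $x^*=\sum_F\lambda_F\e^{S_F}$, with the weights from Lemma~\ref{lem:target}. Put
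\[
\tau=\frac1{8\,(n+3)!},\qquad \eta=\tau^{r+2},\qquad Z=\eta+\sum_{i=0}^r(1+\tau^{i+1}),
\]
and define
\begin{equation}\label{eq:point}
(\x,\y)=\frac1Z\Big((1+\tau)(\e,1)+\sum_{i=1}^r(1+\tau^{i+1})(\e^{S_i},0)+\eta\,(x^*,0)\Big).
\end{equation}
This point belongs to $P$. All its coordinates lie strictly between $0$ and $1$, since $x^*_\pi=0$ and every other commodity is missing from some static set.

For the knapsack version, we add an item $q^*$ and let
\[
X'=\big\{(x,x_{q^*})\in\{0,1\}^{n+1}:\ a^\top x+bx_{q^*}\le b+c\big\},\qquad \x'=(\x,1-\y)\in\conv(X').
\]
In \eqref{eq:masterK} we substitute $\gamma=1-\alpha_{q^*}$ and keep the name $\alpha$ for the other coordinates. We treat both versions together, with $\theta=1$ for the arc set and $\theta=0$ for the knapsack set.

In the first iteration, the unique optimal solution is $\alpha=\e$, $\gamma=0$. A set that fits misses at least two lids. Hence the unique maximizer in (R2) is $(\e,1)\in X$, or $(\e,0)\in X'$, and its row is $\alpha(Q)-\theta\gamma\le1$. This row implies all rows with $y\ge1$, or with $x_{q^*}=0$, respectively. Every later row therefore reads $\alpha(S)\le\gamma$, where $S$ maximizes $\alpha(S)$ among the sets that fit. Let $\U$ be the family of the sets added so far. Apart from the bounds $\alpha\le\e$ and, for $\theta=0$, the bound $\gamma\le1$, the problem in (R1) is
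\begin{equation}\label{eq:LP}
\max_{\alpha,\gamma}\big\{V(\alpha,\gamma):\ \alpha(S)\le\gamma\ \ \forall\,S\in\U,\ \ \alpha(Q)-\theta\gamma\le1,\ \ \alpha\ge0,\ \ \gamma\ge0\big\},
\end{equation}
where $V(\alpha,\gamma)=\x^\top\alpha-(1-\y+\theta\y)\gamma-\y$. By \eqref{eq:point},
\begin{equation}\label{eq:V}
Z\,V=\sum_{i=0}^r(1+\tau^{i+1})\nu_i+\eta\nu_*,
\end{equation}
where
\[
\nu_0=\alpha(Q)-\theta\gamma-1,\qquad \nu_i=\alpha(S_i)-\gamma\quad(i=1,\dots,r),\qquad \nu_*=\alpha^\top x^*-\gamma .
\]
We call $(\alpha,\gamma)$ \emph{balanced} if $\nu_0=\dots=\nu_r=0$. A balanced solution has parameters $(\zeta,t)$, and by \eqref{eq:param} it satisfies
\begin{equation}\label{eq:balanced}
\alpha(S_F)-\gamma=t+f_F(\zeta),\qquad V(\alpha,\gamma)=\frac\eta Z\big(t+f^*(\zeta)\big).
\end{equation}
The solution $(\alpha^0,\gamma^0)=(a,c)/(a(Q)-\theta c)$ is feasible for every $\U$ and is balanced, with parameters $(0,0)$. So the optimal value of \eqref{eq:LP} is never negative.

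\begin{lemma}\label{lem:balanced}
Let $\U$ be any family of sets that fit. Then \eqref{eq:LP} has an optimal solution, and every optimal solution $(\alpha,\gamma)$ has the following properties.
\begin{enumerate}
\item[\rm(i)] $\alpha\le\e$ and $\gamma\le\alpha(Q)$. Hence the omitted bounds do not change the set of optimal solutions.
\item[\rm(ii)] If $\alpha_\kappa>0$, then $(\alpha,\gamma)$ is balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $V+\y$ is linear, and for $\alpha\ge0$ and $\gamma\ge0$ it satisfies
\begin{equation}\label{eq:bounded}
V(\alpha,\gamma)+\y\le\alpha(Q)-\theta\gamma .
\end{equation}
So \eqref{eq:LP} is bounded.

(i) If $\gamma>\alpha(Q)$, then decreasing $\gamma$ improves the solution. For $\theta=0$ we have $\alpha(Q)\le1$, and we are done. Let $\theta=1$ and suppose that $\alpha_q>1$. Then $\gamma\ge\alpha(Q)-1>\alpha(Q\setminus\{q\})$, so $\gamma>0$ and the rows of all sets without $q$ are slack. Decreasing $\alpha_q$ and $\gamma$ by the same small amount preserves feasibility. It increases $V$ because $\x_q<1$, a contradiction.

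(ii) Let $V^*$ be the optimal value and $\xi=\alpha_\kappa\in(0,1]$. The pair $(\alpha-\xi\e^\kappa,\gamma)$ satisfies all constraints of \eqref{eq:LP}, even with the right-hand side $1$ replaced by $1-\xi$. By scaling if $\xi<1$, and by \eqref{eq:bounded} if $\xi=1$, we get
\[
V^*+\y-\xi\x_\kappa\le(1-\xi)(V^*+\y).
\]
Therefore
\begin{equation}\label{eq:small}
0\le V^*\le\x_\kappa-\y=\eta/Z .
\end{equation}

By (i), the optimal face is a polytope, so it suffices to show that \eqref{eq:small} forces each of its vertices to be balanced. The coordinates of a vertex have a common denominator $C\le(n+1)!$. By (i), all of $\nu_0,\dots,\nu_r,\nu_*$ have absolute value at most $n+1$ there. From \eqref{eq:V} and \eqref{eq:small},
\[
\Big|C\sum_{i=0}^r\nu_i+\sum_{i=0}^rC\nu_i\,\tau^{i+1}\Big|\le C(n+2)\eta\le\frac{\tau^{r+1}}8 .
\]
The expression on the left is a polynomial in $\tau$ of degree at most $r+1$. Its coefficients are integers of absolute value at most $(n+1)!\,(2n+1)(n+1)\le1/(4\tau)$. If its lowest nonzero coefficient had degree $j$, its absolute value would be at least $\tau^j\big(1-\frac1{4(1-\tau)}\big)\ge\tau^{r+1}/2$. Hence all coefficients vanish, and $\nu_0=\dots=\nu_r=0$.
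\end{proof}

We call $f_F$ a \emph{generated form} if $S_F\in\U$. A pair $(\zeta,t)$ is \emph{admissible} if $t+f(\zeta)\le0$ for all generated forms $f$. We have no information about the sets in $\U$ that are not exact. The next lemma gets around them by mixing in a little of $(\alpha^0,\gamma^0)$, at which their rows are slack.

\begin{lemma}\label{lem:move}
Let $(\alpha,\gamma)$ be a balanced feasible solution of \eqref{eq:LP} with parameters $(\zeta,t)$, and let $0<\delta\le1$. Suppose that $\lVert p(\hat\zeta,\hat t\,)\rVert_1\le\delta/(2a(Q))$ and that $(\zeta',t')=(1-\delta)(\zeta,t)+(\hat\zeta,\hat t\,)$ is admissible. Then the optimal value of \eqref{eq:LP} is at least $(\eta/Z)(t'+f^*(\zeta'))$.
\end{lemma}

\begin{proof}
Let $p=p(\hat\zeta,\hat t\,)$ and
\[
(\alpha',\gamma')=(1-\delta)(\alpha,\gamma)+(p,0)+(\delta-p(Q))(\alpha^0,\gamma^0).
\]
By Proposition~\ref{prop:dual}(ii), this pair is balanced and has parameters $(\zeta',t')$. So it satisfies $\alpha'(Q)-\theta\gamma'=1$ and the rows of all exact sets in $\U$. Note that $\delta-p(Q)\ge\delta/2$. We have $\alpha^0_q\ge1/a(Q)$ for all $q$, and $\alpha^0(S)-\gamma^0\le-1/a(Q)$ for every set $S$ that fits but is not exact. The bound on $\lVert p\rVert_1$ thus gives nonnegativity and the remaining rows. Now apply \eqref{eq:balanced}.
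\end{proof}

\subsection{Counting the rows}

Fix a run. At any moment, a vector in $\{0,1\}^d$ is a \emph{survivor} if no generated form kills it. An added key set is \emph{fresh} if it contains a terminal that lies in no key set added before. The first key set is fresh and misses only $h=k+2$ terminals. Hence
\begin{equation}\label{eq:fresh}
\text{a run adds at most $k+3$ fresh key sets.}
\end{equation}
We make no claim about which sets these are. The following lemma controls all the others.

\begin{lemma}\label{lem:one}
Let $k$ be sufficiently large. Suppose that an iteration adds a key set $S_F$ that is not fresh. Then $f_F$ kills at most one of the current survivors.
\end{lemma}

\begin{proof}
We may assume that $f_F$ is a counter form and that there is a survivor other than $\e$. Let $(\alpha,\gamma)$ be the solution found in (R1). Generated forms, admissibility and survivors all refer to the moment before $S_F$ is added.

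\emph{1) The solution is balanced.} By Lemma~\ref{lem:balanced}, it suffices to show that $\alpha_\kappa>0$. Suppose that $\alpha_\kappa=0$. Since $\kappa$ has the largest demand, it can be replaced in $S_F$ by any $q\notin S_F$. The optimality of $S_F$ in (R2) then gives $\alpha_q=0$. So $\alpha$ is supported on $D\setminus F$. As $S_F$ is not fresh, each terminal $q\in D\setminus F$ lies in a set of $\U$, and thus $\alpha_q\le\gamma$. Every static set contains at most one terminal, and some contain none. Hence $\nu_i\le0$ for all $i$, and $\nu_i=-\gamma$ for some $i$. By \eqref{eq:V}, $0\le ZV\le-\gamma+\eta n\gamma$. This forces $\gamma=0$ and $\alpha=0$, so the row of $S_F$ is not violated, a contradiction.

Let $(\zeta,t)$ be the parameters of $(\alpha,\gamma)$, with $\zeta=(u,v,z)$. By \eqref{eq:balanced}, the pair $(\zeta,t)$ is admissible, $t+f_F(\zeta)>0$, and $f_F(\zeta)\ge f_{F'}(\zeta)$ for all $F'\in\F$. There is at least one generated form, since $S_F$ is not fresh.

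\emph{2) The point $z/u$ is almost in the unit cube.} Let $\omega=\max_j\max\{0,-z_j,z_j-u\}$. Then $z_j^{(0)},z_j^{(1)}\ge-\omega$ and $u-z_j\le u+\omega$ for all $j$. Comparing $f_F$ with the guards gives
\begin{equation}\label{eq:guards}
\max\{K\omega,\ v,\ -Kv\}\le f_F(\zeta)\le2d\max\{u,0\}+2d^2\omega .
\end{equation}
If $u\le0$, then \eqref{eq:guards} yields $\omega=0$ and $v=0$, and so $\zeta=0$. In that case $t>0$, which contradicts admissibility. Therefore $u>0$. By Proposition~\ref{prop:dual}(i) and Lemma~\ref{lem:template}(iii),
\begin{equation}\label{eq:u}
\bar u:=u\le2(W+1)/K^4 .
\end{equation}
From now on we divide $\zeta$, $t$ and $\omega$ by $\bar u$, so that $u=1$ and the parameters of $(\alpha,\gamma)$ are $\bar u(\zeta,t)$. As $K\ge4d^2$, inequality \eqref{eq:guards} gives
\begin{equation}\label{eq:box}
\omega\le4d/K,\qquad f_F(\zeta)\le4d,\qquad -4d/K\le v\le4d .
\end{equation}
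Moreover, $|t|\le4dK$. Indeed, $t>-f_F(\zeta)$, and the upper bound follows from admissibility and Lemma~\ref{lem:template}(ii).

\emph{3) The pair $(\zeta,t)$ is almost optimal for the counter.} Let $(\zeta',t')$ be admissible, with $\zeta'=(1,v',z')$, $|v'-v|\le4d$, $\lVert z'-z\rVert_\infty\le2$ and $|t'|\le4dK$. We claim that
\begin{equation}\label{eq:near}
t+f^*(\zeta)\ge t'+f^*(\zeta')-5d/K .
\end{equation}
Take $\delta=K^{-2}$ and $(\hat\zeta,\hat t\,)=(1-\delta)\bar u\,(\zeta'-\zeta,\,t'-t)$. The first coordinate of $\hat\zeta$ is zero, and $G_l\le K$ for the other coordinates. By Proposition~\ref{prop:dual}(ii) and \eqref{eq:u},
\[
\lVert p(\hat\zeta,\hat t\,)\rVert_1\le\bar u\,(8dK+12ndK)\le\frac{40nd(W+1)}{K^3}\le\frac\delta{2a(Q)} .
\]
The last step holds for large $d$, because $n$, $W$ and $a(Q)$ are polynomial in $d$ while $K=256^d$. The pair $(1-\delta)\bar u(\zeta',t')$ is admissible. Lemma~\ref{lem:move} and the optimality of $(\alpha,\gamma)$ thus give
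\[
t+f^*(\zeta)\ge(1-\delta)\big(t'+f^*(\zeta')\big).
\]
Since $t'+f^*(\zeta')\le5dK$, the claim follows.

\emph{4) The guard $v$ has been generated.} Otherwise no generated form increases with $v$, and $((1,v+1,z),t)$ is admissible. Then \eqref{eq:near} gives $\eps_0\le5d/K=5d\eps_0^2$, which is false. Consequently,
\begin{equation}\label{eq:t}
t\le-v\le4d/K .
\end{equation}

\emph{5) The point $z$ is close to the least survivor.} Order $\{0,1\}^d$ by the value $\sum_j2^j\rho_j$. Define $\sigma$ for $j=d,\dots,1$ by setting $\sigma_j=1$ if and only if $f_{j,\sigma}$ is generated. This is well defined, since $f_{j,\sigma}$ depends only on $\sigma_{j+1},\dots,\sigma_d$. By \eqref{eq:kill}, $\sigma$ is a survivor. If $\rho$ is smaller than $\sigma$ and $j$ is the largest index where they differ, then the generated form $f_{j,\sigma}$ kills $\rho$. So $\sigma$ is the least survivor, and $\sigma\ne\e$.

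The pair $(\zeta^\sigma,0)$ is admissible. Let $t^-=\max\{-t,0\}$. From \eqref{eq:near} and \eqref{eq:t},
\begin{equation}\label{eq:upper}
\sum_{j=1}^d\eps_j(z_j-\sigma_j)\le t+\eps_0v+\frac{5d}K\le(1-\eps_0)t+\frac{5d}K\le-\frac{t^-}2+\frac{9d}K .
\end{equation}
If $\sigma_j=0$, then $\sigma_j-z_j\le\omega$. If $\sigma_j=1$, then $t+f_{j,\sigma}(\zeta)\le0$, and so
\[
(2d-j)(1-z_j)\le t^-+2d\sum_{l>j}|z_l-\sigma_l| .
\]
In both cases, $\max\{\sigma_j-z_j,0\}\le\omega+t^-+2\sum_{l>j}|z_l-\sigma_l|$. We insert this into the identity $z_j-\sigma_j=|z_j-\sigma_j|-2\max\{\sigma_j-z_j,0\}$. Using $\sum_{j<l}\eps_j\le\eps_l/7$ and $\sum_j\eps_j\le1/4$, we obtain
\begin{equation}\label{eq:lower}
\sum_{j=1}^d\eps_j(z_j-\sigma_j)\ge\frac37\sum_{l=1}^d\eps_l|z_l-\sigma_l|-\frac{\omega+t^-}2\ge3\eps_0\lVert z-\sigma\rVert_1-\frac{2d}K-\frac{t^-}2 .
\end{equation}
Together, \eqref{eq:upper} and \eqref{eq:lower} give $\lVert z-\sigma\rVert_1\le11d/(3\eps_0K)\le4d\eps_0$.

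\emph{6) The form $f_F$ kills no survivor but $\sigma$.} The values of any counter form at $\zeta$ and at $\zeta^\sigma$ differ by at most $8d^2\eps_0<1/2$, and its value at $\zeta^\sigma$ is an integer. Since $f_F$ is a largest counter form at $\zeta$, it is also a largest one at $\zeta^\sigma$. By \eqref{eq:kill}, $f_F=f_{i,\sigma}$, where $i$ is the least index with $\sigma_i=0$. Every vector killed by this form is at most $\sigma$ in our order. As $\sigma$ is the least survivor, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The arc set and the point \eqref{eq:point} can be computed in polynomial time. Suppose that after some iteration there is a survivor $\sigma\ne\e$. Apply Lemma~\ref{lem:move} to $(\alpha^0,\gamma^0)$, with $\delta=1$ and with $(\hat\zeta,\hat t\,)$ a small positive multiple of $(\zeta^\sigma,0)$. As $f^*(\zeta^\sigma)>0$, the optimal value of \eqref{eq:LP} is positive, and the run does not stop in (R1). The inequality found there cuts off $(\x,\y)\in P$, or $\x'\in\conv(X')$. It is therefore not valid, and the run does not stop in (R2) either. So all vectors other than $\e$ are killed before the run ends.

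Let $I$ be the set of indices $i$ such that the form of some fresh key set is a counter form $f_{i,\sigma}$. By \eqref{eq:fresh}, $|I|\le k+3$. There are at least $2^{d-k-3}=2^{k-3}$ vectors $\rho$ with $\rho_i=1$ for all $i\in I$, and by \eqref{eq:kill} no fresh key set kills any of them. By Lemma~\ref{lem:one}, the run adds at least $2^{k-3}-1$ key sets that are not fresh. With the first row, this makes at least $2^{k-3}$ rows.

It remains to move the point outside. For the arc set, take $(\x,\y/2)$. It lies in $\XLP$, because $a^\top\x=\y\,a(Q)+(1-\y)c$ and $b=2a(Q)$. For the knapsack set, $\x'$ satisfies all inequalities of the linear relaxation strictly. We multiply it by a factor slightly above $1$ that keeps it in the relaxation. In both cases the new point violates the valid inequality given by $(\alpha^0,\gamma^0)$, which is tight at the old point. The change preserves the optimal solutions in (R1) and only increases the optimal value. Hence the same count applies.
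\end{proof}

\begin{remark}
The preprocessing of \cite[Sect.~4.1]{CCYD} does not affect these instances: no variable is at a bound, $a(Q)>b\lfloor\y\rfloor+c$, and the closed forms would require $a_q>c$. Existing capacity is not essential either. One may set it to zero, add a commodity of demand $b-c$ with value $1$, and increase $\y$ by $1$. Preprocessing fixes the new commodity, and shifting $y$ and $\gamma$ by one gives \eqref{eq:master} again.
\end{remark}

\begin{remark}
Row generation on \eqref{eq:masterK} is dual to the column generation method of Gilmore and Gomory \cite{GG} for cutting stock with 0-1 patterns, started from the single-item patterns. Theorem~\ref{thm:main} thus shows that this method can need exponentially many columns when all lengths are polynomially bounded and the order quantities are written in binary.
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}

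We have shown that small demands and capacities, which make optimization over an arc set easy, do not make exact separation simple. Such arc sets contain arbitrary rational polytopes as sections. Their separation problem has no short closed form, and their facets can have exponentially large coefficients. Row generation can take $2^{\Omega(\sqrt n)}$ iterations on them, and no rule for choosing among optimal solutions prevents this.

Theorem~\ref{thm:main} concerns exact arithmetic and a point with polynomially many bits, so it is consistent with the small iteration counts reported in \cite{CCYD}. We do not know whether it extends to points with small denominators, to inverse polynomial tolerances, or to implementations that start from heuristically chosen rows. There is also a gap between our bound and the trivial upper bound of $2^n$ rows for one facility. The square root comes from the $2d$ guards with the factor $K$, each of which costs $\Theta(d)$ commodities.

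\begin{thebibliography}{99}\small

\bibitem{AR} Atamt\"urk, A., Rajan, D.: On splittable and unsplittable flow capacitated network design arc-set polyhedra. Math. Program. 92, 315--333 (2002)

\bibitem{ABV} Avella, P., Boccia, M., Vasilyev, I.: A computational study of exact knapsack separation for the generalized assignment problem. Comput. Optim. Appl. 45, 543--555 (2010)

\bibitem{AT} Avis, D., Tiwary, H.R.: On the extension complexity of combinatorial polytopes. Math. Program. 153, 95--115 (2015)

\bibitem{Boyd} Boyd, E.A.: Generating Fenchel cutting planes for knapsack polyhedra. SIAM J. Optim. 3, 734--750 (1993)

\bibitem{BGW} Brockm\"uller, B., G\"unl\"uk, O., Wolsey, L.A.: Designing private line networks: polyhedral analysis and computation. CORE Discussion Paper 9647 (1996)

\bibitem{CCYD} Chen, L., Chen, W.-K., Yang, M.-M., Dai, Y.-H.: An exact separation algorithm for unsplittable flow capacitated network design arc-set polyhedron. arXiv:2009.12550 (2020)

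\bibitem{DHHW} Dadush, D., Hojny, C., Huiberts, S., Weltge, S.: A simple method for convex optimization in the oracle model. arXiv:2011.08557

\bibitem{DHR} De Loera, J.A., Haddock, J., Rademacher, L.: The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. SIAM J. Comput. 49, 138--169 (2020)

\bibitem{DO} De Loera, J.A., Onn, S.: All linear and integer programs are slim 3-way transportation programs. SIAM J. Optim. 17, 806--821 (2006)

\bibitem{DLZ} Del Pia, A., Linderoth, J., Zhu, H.: On the complexity of separating cutting planes for the knapsack polytope. arXiv:2111.06556

\bibitem{DM} Disser, Y., Mosis, N.: Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680 (2026)

\bibitem{GJ} Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)

\bibitem{GHOT} G\"artner, B., Helbling, C., Ota, Y., Takahashi, T.: Large shadows from sparse inequalities. arXiv:1308.2495 (2013)

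\bibitem{GG} Gilmore, P.C., Gomory, R.E.: A linear programming approach to the cutting-stock problem. Oper. Res. 9, 849--859 (1961)

\bibitem{GDE} Greening, L.M., Dey, S.S., Erera, A.L.: Strengthening dual bounds for multicommodity capacitated network design with unsplittable flow constraints. arXiv:2512.25018

\bibitem{GHR} Greenlaw, R., Hoover, H.J., Ruzzo, W.L.: Limits to Parallel Computation: P-Completeness Theory. Oxford University Press (1995)

\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

\bibitem{HKLS} van Hoesel, S.P.M., Koster, A.M.C.A., van de Leensel, R.L.M.J., Savelsbergh, M.W.P.: Polyhedral results for the edge capacity polytope. Math. Program. 92, 335--358 (2002)

\bibitem{Hojny} Hojny, C.: Strong IP formulations need large coefficients. Discrete Optim. 39, 100624 (2021)

\bibitem{KL} Kaparis, K., Letchford, A.N.: Separation algorithms for 0-1 knapsack polytopes. Math. Program. 124, 69--91 (2010)

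\bibitem{Kelley} Kelley, J.E.: The cutting-plane method for solving convex programs. J. Soc. Indust. Appl. Math. 8, 703--712 (1960)

\bibitem{KM} Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Shisha, O. (ed.) Inequalities III. Academic Press (1972)

\bibitem{Mulmuley} Mulmuley, K.: Lower bounds in a parallel model without bit operations. SIAM J. Comput. 28, 1460--1509 (1999)

\bibitem{Nesterov} Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)

\bibitem{PV} Pokutta, S., Van Vyve, M.: A note on the extension complexity of the knapsack polytope. Oper. Res. Lett. 41, 347--350 (2013)

\bibitem{PW} Pr\r{u}\v{s}a, D., Werner, T.: Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. SIAM J. Optim. 29, 1745--1771 (2019)

\bibitem{VBH} Vasilyev, I., Boccia, M., Hanafi, S.: An implementation of exact knapsack separation. J. Global Optim. 66, 127--150 (2016)

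\bibitem{ZS} Zhang, B.H., Sandholm, T.: Exponential lower bounds on the double oracle algorithm in zero-sum games. In: Proceedings of IJCAI (2024)

\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:P}}

\begin{proof}
For unary data, dynamic programming optimizes any linear function over $P$ in polynomial time. By the equivalence of optimization and separation for rational polyhedra \cite{GLS}, the problem is in P.

For hardness, we use the P-complete problem of evaluating a circuit of AND and NOT gates, and its usual linear description \cite{GHR}. Give each gate a variable in $[0,1]$, fix the inputs, and fix the output to $1$. A NOT gate gives $\xi_j=1-\xi_i$. An AND gate gives $\xi_j\le\xi_i$, $\xi_j\le\xi_{i'}$ and $\xi_j\ge\xi_i+\xi_{i'}-1$. The system is feasible if and only if the circuit evaluates to $1$. With slack variables it becomes $A\xi=\beta$, $\xi\ge0$, and all variables are at most $2$ in any solution.

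Append a zero column to $A$, and let $A_1,\dots,A_k$ be the resulting columns. Adding the equation $\e^\top\xi=2k$ does not change feasibility. So the circuit evaluates to $1$ if and only if $0\in\conv\{2kA_j-\beta:j=1,\dots,k\}$. By Theorem~\ref{thm:universal}, this is equivalent to $(x(0),0)\in P$.

The relations and the numbers $s_i$ in Sect.~\ref{sec:construction} can be read off the binary digits of the template in logarithmic space, and the vectors $\hat g_i$ need not be computed. All demands have logarithmically many bits. Writing $x(0)$ over the denominator $r2^{n^2}$ requires only sums of integers and products of a bounded number of integers. Hence the reduction runs in logarithmic space.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:circuit}}

We use a Klee--Minty cube with a large shadow, as in \cite{GHOT}, and a cell counting argument of the kind used by Mulmuley \cite{Mulmuley}.

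\begin{lemma}\label{lem:shadow}
For $m\ge2$, the convex hull $G\subseteq\R^m$ of the points $\pm2\e^1$ and $\e^{j-1}\pm3\e^j$, $j=2,\dots,m$, has a planar section with at least $2^m$ vertices.
\end{lemma}

\begin{proof}
The polytope $G$ is twice the polar of
\[
C=\{\xi\in\R^m:\ |\xi_1|\le1,\ \ 3|\xi_j|\le2-\xi_{j-1}\ \ (j=2,\dots,m)\}\subseteq[-1,1]^m,
\]
which has the origin in its interior. By polarity, it suffices to show that the image of $C$ under $\xi\mapsto(\sum_{j<m}6^j\xi_j,\ \xi_m)$ has at least $2^m$ vertices.

Maximize $\sum_{j<m}6^j\xi_j+6^m\mu_m\xi_m$ over $C$ by eliminating $\xi_m,\xi_{m-1},\dots$ in turn. If $j\ge2$ and the current coefficient of $\xi_j$ is $6^j\mu_j\ne0$, then $\xi_j=\operatorname{sign}(\mu_j)(2-\xi_{j-1})/3$. The coefficient of $\xi_{j-1}$ becomes $6^{j-1}\mu_{j-1}$, where $\mu_{j-1}=1-2|\mu_j|$. Choosing $\mu_1=\pm1/2$ and $\mu_j=\pm(1-\mu_{j-1})/2$, we obtain nonzero numbers $\mu_j\in(-1,1)$ with any prescribed signs. For each choice the maximizer is unique, and its coordinates have these signs. The $2^m$ maximizers are therefore mapped to distinct vertices of the image.
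\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circuit}]
Apply Theorem~\ref{thm:universal} to the polytope of Lemma~\ref{lem:shadow}. Then $m\le n=O(m\log m)$. There is a plane that meets $P$ in a polygon with at least $2^m$ vertices, and a neighborhood of the polygon in this plane lies in $\XLP$.

Restrict the circuit to the plane. Any $s$ affine functions on a plane have at most $2s^2+1$ sign patterns. By induction on the depth, the plane can be partitioned into at most $(2s^2+1)^H$ relatively open convex cells on each of which all gates are affine. After splitting the cells by the sign of the output, there are at most three times as many.

Each vertex of the polygon is a cell by itself. Otherwise its cell would contain a short open segment through the vertex and inside $\XLP$. The output is nonpositive on this segment, so the segment would lie in the polygon, which is impossible. Hence $2^m\le3(2s^2+1)^H$.
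\end{proof}

\subsection*{Proof of Proposition~\ref{prop:coef}}

\begin{proof}
Apply Theorem~\ref{thm:universal} to the triangle $G$ with vertices $(0,0)$, $(1,-2^k)$ and $(-1,0)$. Then $n=\Theta(k)$. Let $g^0=(1/2,-2^{k-1})$ and $g=g^0+(\eps,0)$, where $0<\eps\le2^{-k-1}$ is so small that $(x(g),0)\in\XLP$. The linear function with coefficients $(2^k,1)$ is nonpositive on $G$ and positive at $g$. So $(x(g),0)\notin P$.

Suppose that a valid inequality with $\alpha\in\Z^Q$ cuts off this point, and let $\zeta=(\alpha^\top\Delta^1,\alpha^\top\Delta^2)\in\Z^2$. Then $\zeta^\top g>\zeta^\top g'$ for all $g'\in G$, and in particular $\zeta\ne0$. If $\lVert\zeta\rVert_\infty<2^k$, then $\zeta_1-2^k\zeta_2$ is a nonzero integer. In that case one of the vertices $g'=(0,0)$ and $g'=(1,-2^k)$ satisfies $\zeta^\top g'\ge\zeta^\top g^0+1/2\ge\zeta^\top g$, a contradiction. Therefore $4\lVert\alpha\rVert_\infty\ge\lVert\zeta\rVert_\infty\ge2^k$.
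\end{proof}

\end{document}
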